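\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{url}

\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\boole}[1]{{\bf 1}\left\{#1\right\}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ex}{\mathbf{E}\,}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Beyond Self-Avoiding Codes:\\
  Invertibility and Hilberg Exponents\\ of the Normalized Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The normalized transport turns a stationary measure on sequences of
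  words into a stationary measure on sequences of letters.
  D\k{e}bowski proved that it is invertible for self-avoiding codes.
  We study it without this hypothesis, for countable vocabularies and
  ergodic measures with a finite mean word length. For all injective
  quasi-periodic codes and all uniquely decodable codes, one formula
  yields every preimage of a measure, with an integer multiplicity.
  For codes that spell each word according to a finite context, the
  transport is one-to-one on the measures with a finite mean context
  length if and only if it is one-to-one on periodic measures. Moments
  of the context length of order below one do not suffice. For a
  finite alphabet of letters, we find the vocabulary sizes for which a
  word-by-word code gives a bijection onto all ergodic measures.
  Finally, for a uniquely decodable code into a finite alphabet and a
  word length with a finite $q$-th moment, the Hilberg exponents of
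  words and letters satisfy
  $\frac{1}{1-\beta_X}\le\frac{1}{1-\beta_Y}\le
  \frac{1}{1-\beta_X}+\frac{1}{q-1}$, and every pair allowed by these
  inequalities occurs.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

Imagine a long inscription written without spaces, together with a
dictionary of its language. Some passages can be divided into words in
more than one way. Can we nevertheless compute the statistics of words
from the statistics of letters? To make the question formal, take a
countable vocabulary $\XX$, an alphabet $\YY$, and a code
$f:\XX\to\YY^+$, where $\YY^+$ is the set of non-empty strings.
Spelling out a stationary sequence of words and placing the origin at
a random letter, we obtain a stationary sequence of letters. For which
codes is this operation invertible? When it is not, what are the
preimages? And how much of the long memory of words is visible in
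letters?

Variable-length coding of stationary measures was studied in
\cite{GrayKieffer80, Timo07, Debowski10, Debowski21}. D\k{e}bowski
\cite{Debowski24} named the above operation the normalized transport
and found its inverse for so called self-avoiding codes. His theorem
can be viewed as a coding form of Kakutani's theory of induced
transformations and of Kac's formula \cite{Kakutani43, Kac47}. In
symbolic dynamics over finite alphabets, the same operation is known
as the measure transfer. B\'edaride, Hilion, and Lustig \cite{BHL22}
proved that it is injective if the code is injective on shift orbits.

Both hypotheses concern all infinite texts, including those that no
stationary source produces. They fail already for the Huffman code
$\{\mathbf{0},\mathbf{10},\mathbf{11}\}$. For this code it is easy to
see which texts should be discarded. For an infinite vocabulary, or
for a spelling that depends on the context, it is not clear whether
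discarding a negligible set of texts can help.

We improve the main theorem of \cite{Debowski24} in two steps. First,
we extend its inversion formula to a class that contains all injective
quasi-periodic codes and all uniquely decodable codes. The formula
then returns a mixture of all preimages of a given measure. Second, we
give a necessary and sufficient condition of invertibility for codes
that spell each word according to a finite context. On ergodic
measures with finite mean lengths of the word and of the context, the
transport is one-to-one exactly when different periodic texts have
different spellings, up to a shift. The assumption about the context
cannot be weakened to moments of order below one. As an application,
we return to the opening question of \cite{Debowski24}. For a finite
$\YY$ with at least two letters, some code $f:\XX\to\YY^+$ induces a
bijection from the ergodic measures with a finite mean word length
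onto \emph{all} ergodic measures over $\YY$ if and only if $\XX$ is
infinite or $\abs{\XX}-1$ is a positive multiple of $\abs{\YY}-1$.

We also strengthen what is known to be conserved. One motivation
stated in \cite{Debowski24} is to connect the Hilberg exponents of the
two processes, that is, the exponents of growth of the block entropy
above its linear part \cite{Debowski15}. That paper relates the
entropy rates, whereas \cite{Debowski10, Debowski12} carry power laws
through a code for Santa Fe processes and their relatives. We
determine the exact set of possible pairs of exponents, for uniquely
decodable codes into a finite alphabet, in terms of the moments of the
word length. No mixing or synchronization is assumed. In particular,
the exponent is conserved if all moments are finite, and no single
moment guarantees this.

Section \ref{secPreliminaries} fixes the notation. Section
\ref{secCodes} introduces the classes of codes. The two theorems on
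invertibility are stated and proved in Section \ref{secTransport}.
Section \ref{secOnto} treats bijections onto all ergodic measures,
Section \ref{secEntropy} deals with block entropies, and Section
\ref{secProblems} lists some remaining questions.

\section{Preliminaries}
\label{secPreliminaries}

Alphabets $\XX$ and $\YY$ are countable. Their elements are called
words and letters, respectively. A two-sided sequence is written as
$x=\ldots x_{-1}x_0;x_1x_2\ldots$, the coordinate variables are $X_i$
and $Y_i$, and the left shifts are $T_X$ and $T_Y$. We fix a
shift-invariant Borel set $\Omega_X\subset\XX^{\ZZ}$ and put
$\Omega_Y:=\YY^{\ZZ}$. The classes of stationary ergodic probability
measures on these spaces are $\EE_X$ and $\EE_Y$. An ergodic measure
is called periodic if it is carried by a finite orbit.

Set $\Omega_X$ is a \emph{Markov shift} if it consists of all
sequences whose adjacent pairs belong to a given subset of $\XX^2$.
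The full shift $\XX^{\ZZ}$ is an example. A string $u\in\XX^+$ is a
\emph{cycle} if the sequence $u^\infty:=\ldots uu;uu\ldots$ belongs to
$\Omega_X$.

Besides the Poincar\'e recurrence theorem, the Birkhoff ergodic
theorem, and the ergodic decomposition \cite{Gray09}, we use the
following consequence of the Lusin--Novikov theorem \cite[Theorem
18.10]{Kechris95}. If $\pi$ is a countable-to-one Borel map between
standard Borel spaces and $D$ is a Borel set, then the function
$y\mapsto\#(D\cap\pi^{-1}(y))$ is Borel, and so is the set $\pi(D)$.

Logarithms are natural and $1/0:=\infty$.

\section{Tame codes}
\label{secCodes}

We begin with the two classes of codes on which \cite{Debowski24} is
built.
\begin{definition}[quasi-periodic and self-avoiding codes]
  A quasi-periodic code is a Borel function $g:\Omega_X\to\Omega_Y$
  together with a Borel function $L:\Omega_X\to\{1,2,\ldots\}$, the
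  word length, such that
  \begin{align}
    g(T_Xx)=T_Y^{L(x)}g(x).
  \end{align}
  The code is self-avoiding if $g$ is injective and
  $T_Y^jg(x)\notin g(\Omega_X)$ for $0<j<L(x)$.
\end{definition}
In \cite{Debowski24}, $L(x)$ is the least admissible number. There is
a choice only where $g(x)$ is periodic, and a self-avoiding code
always uses the least one.

Practical spelling rules inspect a finite neighbourhood of each word.
\begin{definition}[continuous and local codes]
  Let $\Omega_X$ be a Markov shift and let $s:\Omega_X\to\YY^+$ be
  locally constant. The quasi-periodic code
  \begin{align}
    g(x)&:=\ldots s(T_X^{-1}x);s(x)s(T_Xx)\ldots, & L(x)&:=\abs{s(x)},
  \end{align}
  is called continuous. Its context length $r(x)$ is the least
  $r\ge 0$ such that $s(x')=s(x)$ for all $x'\in\Omega_X$ that agree
  with $x$ on $[1-r,1+r]$. The code is called local if $s(x)=f(x_1)$
  for some $f:\XX\to\YY^+$.
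\end{definition}
We extend $f$ to strings by concatenation.
\begin{definition}[lossless code]
  A local code is lossless if any two cycles $u,v$ with the same first
  word and with $f(u)=f(v)$ are equal.
\end{definition}
This is a version of the no-diamond condition of symbolic dynamics
\cite[Chapter 8]{LindMarcus95}. On the full shift, it says that $f$ is
uniquely decodable, i.e., injective on finite strings. By a
\emph{uniquely decodable code} we mean a lossless local code on the
full shift.

\begin{example}[Huffman code]
  \label{exHuffman}
  The code with values $\mathbf{0},\mathbf{10},\mathbf{11}$ is
  uniquely decodable. The sequences of words
  $\ldots(\mathbf{11})(\mathbf{11})(\mathbf{0});(\mathbf{0})(\mathbf{0})\ldots$
  and
  $\ldots(\mathbf{11})(\mathbf{10});(\mathbf{0})(\mathbf{0})\ldots$
  lie in different orbits but have the same spelling.
\end{example}

To count the ways of reading a text, we attach to a quasi-periodic
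code its tower. For $A\subset\Omega_X$, put
\begin{align}
  \hat A&:=\{(x,l):x\in A,\ 0\le l<L(x)\}, & \pi(x,l)&:=T_Y^lg(x).
\end{align}
Let $\hat T(x,l):=(x,l+1)$ if $l+1<L(x)$ and $\hat T(x,l):=(T_Xx,0)$
otherwise. Then $\hat T$ is a bijection of $\hat\Omega_X$ and
$\pi\circ\hat T=T_Y\circ\pi$. The code is self-avoiding exactly when
$\pi$ is injective.

For a local code, the \emph{state} of a point $(x,l)$ is the pair
$(x_1,l)$. States form a countable graph with edges $(v,l)\to(v,l+1)$
and, for allowed pairs $vv'$, edges $(v,\abs{f(v)}-1)\to(v',0)$. State
$(v,l)$ emits letter number $l+1$ of $f(v)$. Recording the states of
$\hat T^t\xi$ at all times $t\in\ZZ$, we identify points
$\xi\in\hat\Omega_X$ with two-sided walks in this graph.

We count only those readings that have a statistical meaning. Denote
\begin{align}
  \bar L(P)&:=\int L\,dP, &
  \EE_X^g&:=\{P\in\EE_X:\bar L(P)<\infty\},
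\end{align}
and let
$G(B)(x):=\sum_{l=0}^{L(x)-1}\boole{T_Y^lg(x)\in B}$ be the spread of
a set $B\subset\Omega_Y$.
\begin{definition}[typical sequence, reading]
  A sequence $x\in\Omega_X$ is typical for $P\in\EE_X^g$ if the
  averages of $\phi$ along the forward and along the backward orbit of
  $x$ tend to $\int\phi\,dP$ whenever $\phi$ is the indicator of a
  cylinder, the spread of a cylinder, or $L$. These sequences form the
  set $\Omega_P$, and $\Omega^\circ:=\bigcup_{P\in\EE_X^g}\Omega_P$. A
  reading of $y\in\Omega_Y$ is a point $\xi\in\hat\Omega^\circ$ with
  $\pi(\xi)=y$.
\end{definition}
The sets $\Omega_P$ are disjoint and invariant, and $P(\Omega_P)=1$.
Since $P$ is obtained from $x\in\Omega_P$ as a limit of frequencies,
the set $\Omega^\circ$ and the map $x\mapsto P$ are Borel, cf.\
\cite{Gray09}. Note that $\Omega^\circ$ depends on the code only.

\begin{definition}[tame code]
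  A quasi-periodic code is tame if $\Omega^\circ$ is a union of
  countably many invariant Borel sets $\Omega_j$ such that every
  $y\in\Omega_Y$ has finitely many readings in each $\hat\Omega_j$.
\end{definition}

\begin{proposition}
  \label{theoTame}
  Injective quasi-periodic codes and lossless local codes are tame.
\end{proposition}
\begin{proof}
  Let $g$ be injective and let $\Omega_j$ be the union of the sets
  $\Omega_P$ with $\bar L(P)\le j$. For $\xi\in\hat\Omega_j$, the
  times $t$ with $\hat T^t\xi\in\Omega_X\times\{0\}$ have density at
  least $1/j$. By injectivity, different readings of $y$ have no such
  time in common. So $y$ has at most $j$ readings in $\hat\Omega_j$.

  Now let $g$ be a lossless local code. For a word $v$, let
  $\Omega_{v,j}$ be the union of the sets $\Omega_P$ with
  $P(X_1=v)/\bar L(P)\ge 1/j$. These sets cover $\Omega^\circ$. A walk
  from $\hat\Omega_{v,j}$ visits state $(v,0)$ with density at least
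  $1/j$ on each half-line. If two readings of $y$ are both in this
  state at two different times, then they coincide in between, because
  the code is lossless.

  Call two readings of $y$ in $\hat\Omega_{v,j}$ right-equivalent if
  they coincide from some time on. Readings that are not
  right-equivalent have finitely many common visits to $(v,0)$ at
  positive times. Comparing densities, we see that there are at most
  $j$ classes. The same holds for left-equivalence. Readings that are
  equivalent on both sides have common visits arbitrarily far in both
  directions, so they are equal. Hence $y$ has at most $j^2$ readings
  in $\hat\Omega_{v,j}$.
\end{proof}

\section{Normalized transport}
\label{secTransport}

For a quasi-periodic code, the normalized transport of
$P_X\in\EE_X^g$ is the measure $C_g(P_X):=P_Y$ given by
\begin{align}
  \label{Transport}
  P_Y(B)=\frac{\int G(B)\,dP_X}{\bar L(P_X)}.
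\end{align}
Equivalently, $P_Y=\hat P_X\circ\pi^{-1}$, where
$\hat P_X(A\times\{l\}):=P_X(A)/\bar L(P_X)$ for $A\subset\{L>l\}$. The
map $P_X\mapsto\hat P_X$ is the classical bijection between $\EE_X^g$
and the ergodic $\hat T$-invariant probability measures on the tower
\cite{Kakutani43}. In particular, $C_g$ maps $\EE_X^g$ into $\EE_Y$.
Our first theorem describes its fibres.

\begin{theorem}
  \label{theoFibres}
  Let $g$ be a tame code and let $P_Y\in\EE_Y$.
  \begin{enumerate}
  \item[(i)] The set $C_g^{-1}(P_Y)$ is countable. There are positive
    integers $d(P_X)$, $P_X\in C_g^{-1}(P_Y)$, such that $P_Y$-almost
    every $y$ has exactly $d(P_X)$ readings in $\hat\Omega_{P_X}$ for
    each such $P_X$ and no other readings.
  \item[(ii)] For every Borel set $A\subset\Omega_X$,
    \begin{align}
      \label{Fibres}
      \int\#\{x\in A\cap\Omega^\circ:g(x)=y\}\,dP_Y(y)
      =\sum_{P_X\in C_g^{-1}(P_Y)}\frac{d(P_X)}{\bar L(P_X)}\,P_X(A).
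    \end{align}
  \item[(iii)] If $g$ is injective or is a uniquely decodable code,
    then the left-hand side of (\ref{Fibres}) equals
    $P_Y(g(A\cap\Omega^\circ))$.
  \end{enumerate}
\end{theorem}
The proof is given in Section \ref{secFibres}.

Thus $P_Y$ has a preimage if and only if $P_Y(g(\Omega^\circ))>0$. In
case (iii), the measure
$P_Y(g(\,\cdot\cap\Omega^\circ))/P_Y(g(\Omega^\circ))$ is then
stationary and its ergodic components are exactly the preimages of
$P_Y$.

\begin{example}[blocks]
  Let $\YY$ be finite, let $\XX=\YY^+$, let $f$ be the identity, and
  allow only words of equal lengths to be adjacent. This local code is
  lossless. The uniform i.i.d.\ measure has one preimage for every
  word length $k$, and its multiplicity is $k$.
\end{example}

The second theorem decides when each fibre has at most one element.
For a continuous code, let
\begin{align}
  \FF_X^g:=\left\{P_X\in\EE_X^g:\int r\,dP_X<\infty\right\}.
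\end{align}
For local codes, and for all codes with a bounded context, we have
$\FF_X^g=\EE_X^g$.

\begin{theorem}
  \label{theoCriterion}
  For a continuous code $g$, the following conditions are equivalent:
  \begin{enumerate}
  \item[(i)] The normalized transport is one-to-one on $\FF_X^g$.
  \item[(ii)] If $x,x'\in\Omega_X$ are periodic and $g(x),g(x')$ lie
    in one orbit, then $x,x'$ lie in one orbit.
  \end{enumerate}
  Under these conditions, $g$ is self-avoiding on an invariant Borel
  set $\Omega'$ that carries every non-periodic member of $\FF_X^g$.
  The transport maps these members bijectively onto
  $\{P_Y\in\EE_Y:P_Y(g(\Omega'))>0\}$, and its inverse satisfies
  \begin{align}
    \label{Inverse}
    P_X(A)&=\frac{P_Y(g(A\cap\Omega'))}{P_Y(g(\Omega'))}, &
    \bar L(P_X)&=\frac{1}{P_Y(g(\Omega'))}.
  \end{align}
\end{theorem}
The proof, which constructs $\Omega'$, is given in Section
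\ref{secCriterion}. The restriction to a finite mean context is
essential.

\begin{example}[long contexts]
  \label{exLong}
  Take the full shift with words
  $x_i=(n_i,b_i)\in\{0,1,2,\ldots\}\times\{0,1\}$. Put
  $i^*:=i+2^{n_i}$. Let $c_i:=b_i+b_{i^*}\bmod 2$ if $n_{i^*}>n_i$ and
  $c_i:=b_i$ otherwise. Spell the $i$-th word as
  $\mathbf{0}^{n_i}\mathbf{1}^{c_i}\mathbf{2}$. This code is
  continuous with $r\le 2^{n_1}$. The letters determine $(n_i,c_i)$ up
  to a shift. If the numbers $n_i$ are bounded, then we recover all
  $b_i$ by downward induction on $n_i$. Hence condition (ii) holds.

  Now let $z$ be a Haar-distributed $2$-adic integer and let $n_i$ be
  the $2$-adic valuation of $z+i$. This process is stationary ergodic,
  $n_1=k$ has probability $2^{-k-1}$, and $n_{i^*}>n_i$ for all $i$.
  Both choices $b_i\equiv 0$ and $b_i\equiv 1$ give $c_i\equiv 0$. We
  obtain two measures in $\EE_X^g$ with the same transport, although
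  $\int r^\theta dP_X<\infty$ for both of them and all $0<\theta<1$.
\end{example}

Let us compare Theorems \ref{theoFibres} and \ref{theoCriterion} with
their two closest predecessors, which we restate in our terms.
\begin{proposition}[\mbox{\cite[Theorem 1]{Debowski24}}]
  \label{theoDebowski}
  For a self-avoiding code, $C_g$ is a bijection of $\EE_X^g$ onto
  $\{P_Y\in\EE_Y:P_Y(g(\Omega_X))>0\}$, and (\ref{Inverse}) holds with
  $\Omega'=\Omega_X$.
\end{proposition}
This is a special case of Theorem \ref{theoFibres}. Indeed, $\pi$ is
injective, so the sum in (\ref{Fibres}) has at most one term and its
multiplicity is $1$. Moreover, $P_Y(\pi(\cdot))$ is a finite invariant
measure on the whole tower. Hence $P_Y(g(\cdot))$ is stationary, $L$
is integrable with respect to it, and so it is carried by
$\Omega^\circ$.
\begin{proposition}[\mbox{\cite[Theorem 1.5]{BHL22}}]
  Let $\XX$ and $\YY$ be finite, let $\Omega_X$ be closed, and let $g$
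  spell the words one by one through $f:\XX\to\YY^+$. If $g$ maps
  different orbits into different orbits, then $C_g$ is one-to-one.
\end{proposition}
It is noted in \cite{BHL22} that the converse fails. For Markov
shifts, Theorem \ref{theoCriterion} supplies the exact condition and
admits infinite vocabularies and unbounded contexts.

Some ingredients of our proofs have other sources. Multiplicities of
ergodic lifts and the counting measure on fibres were studied by Yoo
\cite{Yoo18} for finite-to-one factor maps, and the integer-valued
extension of Kac's formula goes back to Neveu \cite{Neveu69}. Theorem
\ref{theoFibres} adapts these ideas. What makes them applicable to
infinite vocabularies is Proposition \ref{theoTame}. For local codes
on the full shift, condition (ii) is weaker than circularity
\cite[Chapter 7]{BPR10}, as Example \ref{exHuffman} shows. The
observation that a finite mean context lets only finitely many
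contexts cross a given position comes from the theory of finitary
isomorphisms \cite{Parry79, Krieger83}.

\subsection{Proof of Theorem \ref{theoFibres}}
\label{secFibres}

We may assume that the sets $\Omega_j$ in the definition of a tame
code are disjoint.

\subsubsection{The counting measure}

For Borel sets $D\subset\hat\Omega^\circ$, define
\begin{align}
  \hat\sigma(D):=\int\#(D\cap\pi^{-1}(y))\,dP_Y(y).
\end{align}
Since $\hat T$ maps the readings of $y$ bijectively onto the readings
of $T_Yy$, the measure $\hat\sigma$ is $\hat T$-invariant. If $D$ is
invariant, then the integrand is almost surely constant by ergodicity,
so it equals $\hat\sigma(D)$. In particular,
$\hat\sigma(\hat\Omega_j)<\infty$.

The left-hand side of (\ref{Fibres}) is
$\sigma(A):=\hat\sigma((A\cap\Omega^\circ)\times\{0\})$. If $L=n$ on a
set $A\subset\Omega^\circ$, then $\hat T^l$ maps $A\times\{0\}$ onto
$A\times\{l\}$ for $l<n$ and onto $T_XA\times\{0\}$ for $l=n$.
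Splitting an arbitrary Borel set $A\subset\Omega^\circ$ according to
the value of $L$, we obtain
\begin{align}
  \label{Sigma}
  \sigma(T_XA)&=\sigma(A), & \hat\sigma(\hat A)&=\int_AL\,d\sigma.
\end{align}

\subsubsection{Ergodic components}

Let $x\in\Omega_P$ and $S_m:=\sum_{i=0}^{m-1}L(T_X^ix)$. The frequency
of a cylinder $B$ among the first $S_m$ shifts of $g(x)$ is
$S_m^{-1}\sum_{i=0}^{m-1}G(B)(T_X^ix)$, which tends to $C_g(P)(B)$.
Since $S_{m+1}/S_m\to 1$, the forward frequencies of cylinders in
$g(x)$ are given by $C_g(P)$. Hence, for $P_Y$-almost every $y$, all
readings of $y$ lie in the sets $\hat\Omega_P$ with $C_g(P)=P_Y$.

Fix such a $P$. By ergodicity, $P(\Omega_j)=1$ for exactly one $j$.
For this $j$ and $D:=\hat\Omega_P\cap\hat\Omega_j$, we have
\begin{align}
  \hat\sigma(D)\ge P_Y(\pi(D))\ge\hat P(D)=1.
\end{align}
As $\hat\sigma(\hat\Omega_j)$ is finite, each $j$ serves finitely many
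$P$. So $C_g^{-1}(P_Y)$ is countable.

A finite stationary measure carried by $\Omega_P$ is a multiple of
$P$, as we see by integrating the frequencies of cylinders. We apply
this to the restrictions of $\sigma$ to the sets
$\Omega_P\cap\Omega_i$. The multiple is zero unless $i=j$. Thus
$\sigma=cP$ on $\Omega_P$ with a finite $c$. By (\ref{Sigma}), the
almost sure number of readings in $\hat\Omega_P$ is
$d(P):=\hat\sigma(\hat\Omega_P)=c\bar L(P)$, which is therefore a
positive integer. Summing over $P$, we obtain (i) and (ii).

\subsubsection{Pairs of readings}

Claim (iii) is immediate for injective codes. For the other case, and
for later use, we record a recurrence property.
\begin{proposition}
  \label{theoPairs}
  Let $g$ be a tame local code and $P_Y\in\EE_Y$. For $P_Y$-almost
  every $y$ and any two readings of $y$, each pair of states that they
  occupy simultaneously recurs infinitely often in both directions of
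  time.
\end{proposition}
\begin{proof}
  The number of readings in $\hat\Omega_1\cup\dots\cup\hat\Omega_j$ is
  almost surely a finite constant. If it is positive, draw $y$ from
  $P_Y$ and then an ordered pair of these readings uniformly. The
  pairs of states form a stationary process with countably many
  values. We apply the Poincar\'e recurrence theorem and take all $j$.
\end{proof}

Let $g$ be a uniquely decodable code, let $y$ be as in Proposition
\ref{theoPairs}, and let $g(x)=g(x')=y$ with $x,x'\in\Omega^\circ$.
Readings $(x,0)$ and $(x',0)$ both begin a word at time $0$. So they
have common word boundaries arbitrarily far in both directions, and
unique decodability gives $x=x'$. The integrand in (\ref{Fibres}) is
thus almost surely the indicator of $g(A\cap\Omega^\circ)$, which
proves (iii).

\subsection{Proof of Theorem \ref{theoCriterion}}
\label{secCriterion}

The periodic measure on the orbit of a periodic $x$ belongs to
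$\FF_X^g$, and its transport is the periodic measure on the orbit of
$g(x)$. So (ii) says that $C_g$ is one-to-one on periodic measures,
and (i) implies (ii). From now on we assume (ii). We first treat local
codes and then reduce the general case to them.

\subsubsection{Cycles of a local code}

We check that the code is lossless. Let $u,v$ be cycles with the same
first word and $f(u)=f(v)$. Then $uv$ is a cycle, and $u^\infty$ and
$(uv)^\infty$ have the same spelling. By (ii), $(uv)^\infty$ has
period $\abs{u}$, so $v$ is a prefix of $uuu\ldots$\,. Since
$\abs{f(v)}=\abs{f(u)}$, we get $v=u$. By Proposition \ref{theoTame},
the code is tame.

Call $a\in\YY^+$ a \emph{loop} at a state $p$ if it is emitted by a
closed walk that starts at $p$. Concatenations of loops at $p$ are
loops at $p$.
\begin{proposition}
  \label{theoLoops}
  Let a local code satisfy (ii) and let $p\neq p'$ be states. If each
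  of the strings $a,b$ is a loop both at $p$ and at $p'$, then
  $ab=ba$.
\end{proposition}
\begin{proof}
  Suppose that $ab\neq ba$. Put $N:=\abs{ab}$, $w:=(ab)^4ba$, and
  $y:=w^\infty$. The set $\{t:y_t\neq y_{t+N}\}$ is non-empty, omits
  $3N$ consecutive integers, and is invariant under every period of
  $y$. Hence the least period of $y$ exceeds $3N$. As it divides $5N$,
  it equals $5N$.

  String $w$ is a loop at $p$ and at $p'$. Repeating the two closed
  walks, we obtain points $\xi,\xi'$ of the tower that are fixed by
  $\hat T^{5N}$, have states $p,p'$, and satisfy
  $\pi(\xi)=\pi(\xi')=y$. Their sequences of words are periodic, so
  (ii) gives $\xi'=\hat T^t\xi$ for some $t$. Then $T_Y^ty=y$, whence
  $5N$ divides $t$ and $\xi'=\xi$. This contradicts $p\neq p'$.
\end{proof}

\subsubsection{Invertibility of a local code}

Let $P_Y\in\EE_Y$ and let $y$ be as in Proposition \ref{theoPairs}.
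Suppose that $y$ has two different readings. At some time they are in
states $p\neq p'$. The returns to the pair $(p,p')$ cut the whole of
$y$ into strings that are loops at both states. These strings commute
by Proposition \ref{theoLoops}. Commuting non-empty strings have the
same primitive root, so $y$ is periodic.

Consequently, if $P_Y$ is not periodic, then almost every $y$ has at
most one reading. By Theorem \ref{theoFibres}(i), $P_Y$ has at most
one preimage. If $P_Y$ is periodic, then the points of its orbit have
countably many readings in total. Each preimage then has an atom and
is periodic, so there is at most one by (ii). This proves (i).

Let $\Omega'$ consist of the sequences $x$ that are typical for a
non-periodic measure and for which $g(x)$ has exactly one reading.
This set is Borel and invariant. The map $\pi$ is injective on
$\hat\Omega'$, so $g$ is self-avoiding on $\Omega'$. If
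$P_X\in\EE_X^g$ is not periodic, then neither is $P_Y=C_g(P_X)$, as we
have just seen. Since $P_X\circ g^{-1}\le\bar L(P_X)P_Y$, we conclude
that $P_X(\Omega')=1$.

\subsubsection{Unbounded contexts}

Let now $g$ be any continuous code. The \emph{window} of index $i$ in
$x$ is the interval $W_i(x)$ with centre $i$ and radius
$r(T_X^{i-1}x)$. The definition of $r$ implies:
\begin{enumerate}
\item[(W)] If $x'\in\Omega_X$ agrees with $x$ on $W_i(x)$, then
  $W_i(x')=W_i(x)$ and the $i$-th words of $x$ and $x'$ have the same
  spelling.
\end{enumerate}
Let $\Omega^*$ be the set of sequences in which every index lies in
finitely many windows. It contains all periodic sequences. It carries
every $P_X\in\FF_X^g$, because the expected number of windows
containing a given index is $\int(2r+1)dP_X$.

For $x\in\Omega^*$, let $U_i(x)$ be the union of the windows that
contain $i$. Let $\kappa_i(x)$ be the block of $x$ on the interval
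$U_i(x)$, with the position of $i$ marked. There are countably many
marked blocks. Let $\tilde\Omega$ be the Markov shift over them whose
allowed pairs are $(\kappa_0(x),\kappa_1(x))$, $x\in\Omega^*$. We
claim that $\kappa:=(\kappa_i)_{i\in\ZZ}$ is a bijection of $\Omega^*$
onto $\tilde\Omega$. It is injective, since the marked word of
$\kappa_i(x)$ is $x_i$.

To prove surjectivity, suppose that $\kappa_0(x)=\kappa_0(x')$ and
write $U_0(x)=[a,b]$. Let $z\in\Omega_X$ agree with $x$ on
$(-\infty,b]$ and with $x'$ on $[a,\infty)$. For $j\le 0$, the window
$W_j(x)$ lies in $(-\infty,b]$, so $W_j(z)=W_j(x)$ by (W). Likewise
$W_j(z)=W_j(x')$ for $j\ge 0$. Also by (W), the windows containing $0$
are the same in $x$ and in $x'$. A window with a positive centre that
contains some $i\le 0$ also contains $0$. Hence, for $i\le 0$, the
windows containing $i$ are the same in $z$ and in $x$, and they lie in
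$(-\infty,b]$. By this and the symmetric argument, $z\in\Omega^*$ and
\begin{align}
  \kappa_i(z)&=\kappa_i(x)\text{ for }i\le 0, &
  \kappa_i(z)&=\kappa_i(x')\text{ for }i\ge 0.
\end{align}

Take $\omega\in\tilde\Omega$. Repeating this splicing, we find for
each $n$ a sequence $x^{(n)}\in\Omega^*$ with
$\kappa_i(x^{(n)})=\omega_i$ for $\abs{i}\le n$. On $[-n,n]$, it
agrees with the sequence $x\in\Omega_X$ of the marked words of
$\omega$. By (W), for each $j$ we have $W_j(x^{(n)})=W_j(x)$ for large
$n$. For a fixed $i$ and $n\ge\abs{i}$, the windows of $x^{(n)}$ that
contain $i$ have their centres in one finite interval, determined by
$\omega_i$. So for large $n$ they are exactly the windows of $x$ that
contain $i$. Thus $x\in\Omega^*$ and $\kappa(x)=\omega$, as claimed.

The Borel bijection $\kappa$ commutes with the shifts. By (W), the
spelling of the $i$-th word is a function of $\kappa_i(x)$. Hence
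$g\circ\kappa^{-1}$ is a local code on $\tilde\Omega$, and it
satisfies (ii). The local case now gives (i). It also gives an
invariant Borel subset of $\Omega^*$ on which $g$ is self-avoiding and
which carries all non-periodic members of $\FF_X^g$.

Let $\Omega'$ be the set of those points of this subset that are
typical for a non-periodic member of $\FF_X^g$. Then these members are
exactly the ergodic measures carried by $\Omega'$. Proposition
\ref{theoDebowski}, applied to the restriction of $g$ to $\Omega'$,
yields the remaining claims.

\section{Bijections onto all ergodic measures}
\label{secOnto}

A comma-separated code misses the measures under which the comma never
appears. We now determine when no measure needs to be missed.
\begin{theorem}
  \label{theoOnto}
  Let $2\le\abs{\YY}<\infty$ and $\Omega_X=\XX^{\ZZ}$. A local code
  for which $C_g:\EE_X^g\to\EE_Y$ is a bijection exists if and only if
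  $\XX$ is infinite or $\abs{\XX}=1+k(\abs{\YY}-1)$ for an integer
  $k\ge 1$.
\end{theorem}
\begin{proof}
  Let $\XX$ be finite and let $C_g$ be a bijection. By Section
  \ref{secCriterion}, the code is uniquely decodable. So
  $K:=\sum_{v\in\XX}\abs{\YY}^{-\abs{f(v)}}\le 1$ by the
  Kraft--McMillan inequality \cite{BPR10}. Put
  $\Lambda:=\max_v\abs{f(v)}$. Since the uniform i.i.d.\ measure has a
  preimage, each string of $n$ letters occurs in some $f(u)$ with
  $n\le\abs{f(u)}\le n+2\Lambda$, and each such $f(u)$ contains at
  most $2\Lambda+1$ of these strings. If $K<1$, then
  $\sum_{u\in\XX^+}\abs{\YY}^{-\abs{f(u)}}<\infty$, so there are only
  $o(\abs{\YY}^n)$ such $u$, which is too few. Hence $K=1$.
  Multiplying by $\abs{\YY}^\Lambda$, we get $\abs{\XX}\equiv 1$
  modulo $\abs{\YY}-1$, and clearly $\abs{\XX}\ge 2$.

  For the converse, call $y$ recurrent if each string that occurs in
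  it does so infinitely often in both directions. Periodic sequences
  are recurrent, and so is almost every $y$ for any $P_Y\in\EE_Y$. It
  suffices to find a code such that, for each recurrent $y$, either
  $\pi^{-1}(y)$ is a single point, or $y$ is periodic and
  $\pi^{-1}(y)$ is a non-empty subset of one periodic orbit. Indeed,
  $C_g$ is then one-to-one by Theorem \ref{theoCriterion}. Each
  periodic $P_Y$ has a periodic preimage. Any other $P_Y$ is carried
  by $\pi^{-1}$ to an ergodic invariant probability measure on the
  tower, and so it has a preimage, too.

  For a finite $\XX$, fix a letter $a$ and use the codewords $a^k$ and
  $a^ib$, where $0\le i<k$ and $b\neq a$. Every letter other than $a$
  ends a word, and a finite run of $a$'s is split in one way only. The
  only exceptional recurrent sequence is $a^\infty$, which is spelled
  by repeating the word $a^k$.

  For an infinite $\XX$, we use a division into monotone runs known
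  from run tests \cite[Section 3.3.2]{Knuth98}. Fix a letter $b$. Call
  the strings $cb^n$, where $c\neq b$ and $n\ge 0$, syllables. Order
  them by length, breaking ties by a fixed order of letters. The
  codewords are $b$ and all strings $z_1\ldots z_kz'$, $k\ge 1$, where
  $z_1>\dots>z_k$ and $z'\ge z_k$ are syllables and no proper prefix
  of $z'$ is a syllable $\ge z_k$.

  The sequence $b^\infty$ has one preimage under $\pi$. Any other
  recurrent $y$ is a concatenation of syllables $(z_i)_{i\in\ZZ}$ in
  one way. Its divisions into codewords correspond to the partitions
  of $\ZZ$ into intervals $[i,j]$, $i<j$, such that
  $z_i>\dots>z_{j-1}\le z_j$. Here the unused letters of $z_j$ become
  one-letter words. In such a partition, $j$ ends an interval if and
  only if $z_{j-1}\le z_j$ and $j-1$ does not end one. If $(z_i)$ is
  not constant, then descents and ascents occur infinitely often in
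  both directions. Each descent resets the above recursion and each
  ascent produces an end, so there is exactly one partition. If
  $z_i\equiv z$, then $y$ is spelled only by repeating the word $zz$.
\end{proof}

\section{Hilberg exponents}
\label{secEntropy}

For a stationary process $Z$ with block entropies
$H_Z(n):=H(Z_1^n)<\infty$ and entropy rate $h_Z$, put
\begin{align}
  R_Z(n)&:=H_Z(n)-nh_Z, &
  \beta_Z&:=\limsup_{n\to\infty}\frac{\log(1+R_Z(n))}{\log n}.
\end{align}
The function $R_Z$ is non-negative, non-decreasing, and $o(n)$. The
number $\beta_Z\in[0,1]$ is the Hilberg exponent, cf.\
\cite{Debowski15, Debowski21}.

\begin{theorem}
  \label{theoEntropy}
  Let $g$ be a lossless local code into a finite alphabet $\YY$. Let
  $P_X\in\EE_X^g$ satisfy $H_X(1)<\infty$ and let $P_Y=C_g(P_X)$.
  Write $\bar L:=\bar L(P_X)$ and
  $\tau(\ell):=\int_{L>\ell}L\,dP_X$. Then $h_X=\bar Lh_Y$ and, for
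  all integers $m,\ell\ge 1$ and $n=4m\ell$,
  \begin{align}
    \label{Lower}
    R_X(m)&\le 3\bar L\,(R_Y(m)+1)+2H_X(1)+\log(m\bar L)+1,
    \\
    \label{Upper}
    R_Y(n)&\le 6\ell\,(R_X(m)+1)+(2\ell+4n\tau(\ell))\log\abs{\YY}+3\log n.
  \end{align}
  If $\int L^qdP_X<\infty$ for a real $q\ge 1$, then
  \begin{align}
    \label{Region}
    \frac{1}{1-\beta_X}\le\frac{1}{1-\beta_Y}
    \le\frac{1}{1-\beta_X}+\frac{1}{q-1}.
  \end{align}
  In particular, $\beta_X=\beta_Y$ if all moments of $L$ are finite.
\end{theorem}
\emph{Remark:} For a uniquely decodable code, $H_X(1)<\infty$ is
automatic, since $H_X(1)\le H(L)+\bar L\log\abs{\YY}$. The equality of
rates is of Abramov's type and has many earlier versions, e.g.,
\cite{Timo07, Debowski10, Debowski24}. The new part is
(\ref{Lower})--(\ref{Region}).

\begin{theorem}
  \label{theoSharp}
  Let $\XX=\{\mathbf{0},\mathbf{1}\}^*$ and $f(v)=v\mathbf{2}$. For
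  every $q\ge 1$, each pair $(\beta_X,\beta_Y)\in[0,1]^2$ that
  satisfies (\ref{Region}) is attained by some $P_X\in\EE_X^g$ with
  $\int L^qdP_X<\infty$ and its transport.
\end{theorem}

\subsection{Proof of Theorem \ref{theoEntropy}}

A fixed number of words does not correspond to a fixed number of
letters, and the discrepancy may be much larger than $R_X$ or $R_Y$.
We avoid estimating it by separating an additive part of the
information, which is transported exactly.

\subsubsection{Random cuts}

For a stationary process $Z$ with $H_Z(1)<\infty$, let
\begin{align}
  \iota_t&:=-\log P(Z_t|Z_{-\infty}^{t-1}), &
  J(a,b)&:=-\log P(Z_{a+1}^b)-\sum_{t=a+1}^b\iota_t,
\end{align}
with $J(a,a)=0$. Then $\iota_t\ge 0$, $\Ex\iota_t=h_Z$, and
$\Ex J(a,b)=R_Z(b-a)$. Since
$e^{-J(a,b)}=P(Z_{a+1}^b)/P(Z_{a+1}^b|Z_{-\infty}^a)$ has expectation
at most $1$, so has the negative part of $J(a,b)$. Hence the positive
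part satisfies
\begin{align}
  \label{JPlus}
  \Ex J^+(a,b)\le R_Z(m)+1\quad\text{for }0\le b-a\le m.
\end{align}

Let $b-a\ge m$ and $0\le u<m$. Cut the interval $(a,b]$ at the points
$a+u,a+u+m,\ldots$, and let $Q_u(Z_{a+1}^b)$ be the product of the
probabilities $P$ of the resulting pieces. For each length $b-a$, this
is a probability distribution on strings of that length. As $u$ runs
through $0,\ldots,m-1$, so does the length of the last incomplete
piece, and each interval of length $m$ is a piece at most once. Thus
we have the pointwise bound
\begin{multline}
  \label{Cuts}
  -\frac{1}{m}\sum_{u=0}^{m-1}\log Q_u(Z_{a+1}^b)
  \le\sum_{t=a+1}^b\iota_t+\frac{1}{m}\sum_{t=a}^{b-1}J^+(t,t+m)
  \\
  +\frac{1}{m}\sum_{u=0}^{m-1}\left[J^+(a,a+u)+J^+(b-u,b)\right].
\end{multline}
Being pointwise, it also holds for a random $b$.

\subsubsection{From letters to words}

Let $X$ have law $P_X$, let $Y:=g(X)$, and let $S:=\abs{f(X_1^m)}$,
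so that $S\ge m$. By (\ref{Transport}), for $\phi\ge 0$,
\begin{align}
  \label{PalmY}
  \Ex\sum_{t=0}^{S-1}\phi(T_Y^tY)&=m\bar L\int\phi\,dP_Y, &
  \Ex\phi(T_Y^SY)=\Ex\phi(Y)&\le\bar L\int\phi\,dP_Y.
\end{align}

The block $X_1^m$ is almost surely determined by $X_1$, $X_m$, and
$Y_1^S=f(X_1^m)$. Indeed, let $u$ and $v$ be strings of positive
probability that share the first word, the last word, and the
spelling. By recurrence, $uz$ is a cycle for some string $z$. Then
$vz$ is also a cycle, and $u=v$ since the code is lossless. Moreover,
$H(S)\le\log\Ex S+1$ by comparison with a geometric distribution. So
\begin{align}
  H_X(m)\le 2H_X(1)+\log(m\bar L)+1+H(Y_1^S|S).
\end{align}

Take $Q_u$, $\iota_t$, and $J$ for the measure $P_Y$. They are defined
almost surely at $Y$ by (\ref{PalmY}). The Gibbs inequality gives
$H(Y_1^S|S)\le-\Ex\log Q_u(Y_1^S)$ for each $u$. We average over $u$
and apply (\ref{Cuts}) with $a=0$ and $b=S$. By (\ref{PalmY}), the sum
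of $\iota_t$ has expectation $m\bar Lh_Y$. By (\ref{PalmY}) and
(\ref{JPlus}), each of the three terms with $J^+$ contributes at most
$\bar L(R_Y(m)+1)$. Therefore
\begin{align}
  \label{LowerRaw}
  H_X(m)-m\bar Lh_Y\le 3\bar L\,(R_Y(m)+1)+2H_X(1)+\log(m\bar L)+1.
\end{align}

\subsubsection{From words to letters}

Now let $(X,l)$ have law $\hat P_X$ and let $Y:=\pi(X,l)$, which has
law $P_Y$. Letter $Y_1$ belongs to the word $X_1$. Let $X_N$ be the
word to which $Y_n$ belongs. By the invariance of $\hat P_X$, both $X$
and $T_X^{N-1}X$ have density $L/\bar L$ with respect to $P_X$. For
the same reason, for $\phi\ge 0$,
\begin{align}
  \label{PalmX}
  \Ex\sum_{i=2}^{N-1}\phi(T_X^{i-1}X)\le\frac{n}{\bar L}\int\phi\,dP_X,
\end{align}
because the right-hand side is the expected sum over all words that
begin at the positions $1,\ldots,n$.

Call a word long if it has more than $\ell$ letters. Each position
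belongs to a long word with probability
$\tau(\ell)/\bar L\le\tau(\ell)$. Let $F$ be the event that neither
$X_1$ nor $X_N$ is long and that $N\ge m+2$. If $N\le m+1$, then long
words cover at least $n-(m+1)\ell\ge n/2$ of the positions. By the
Markov inequality, this has probability at most $2\tau(\ell)$. So $F$
fails with probability at most $4\tau(\ell)$.

Let $\Theta$ record whether $F$ holds and, if it does, the value of
$N$ and the numbers of positions in $[1,n]$ covered by $X_1$ and by
$X_N$. This variable has at most $1+n\ell^2\le n^3$ values. On $F$,
the string $Y_1^n$ is determined by $\Theta$, by $X_2^{N-1}$, and by
at most $2\ell$ letters. Take $Q_u$, $\iota_t$, and $J$ for the
measure $P_X$. Conditioning on $\Theta$ and using the Gibbs
inequality, we get for each $u$
\begin{align}
  H_Y(n)\le 3\log n+(2\ell+4n\tau(\ell))\log\abs{\YY}
  -\Ex\left[{\bf 1}_F\log Q_u(X_2^{N-1})\right].
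\end{align}

We average over $u$ and apply (\ref{Cuts}) on $F$ with $a=1$ and
$b=N-1$. By (\ref{PalmX}) and (\ref{JPlus}), the first two sums
contribute at most $nh_X/\bar L$ and $(n/m)(R_X(m)+1)$. The two end
terms are functions of $X$ and of $T_X^{N-1}X$, respectively. On $F$,
the density $L/\bar L$ is at most $\ell$ at both of these sequences,
so each end term contributes at most $\ell(R_X(m)+1)$. Since
$n/m=4\ell$,
\begin{align}
  \label{UpperRaw}
  H_Y(n)-\frac{nh_X}{\bar L}
  \le 6\ell\,(R_X(m)+1)+(2\ell+4n\tau(\ell))\log\abs{\YY}+3\log n.
\end{align}

\subsubsection{Rates and exponents}

Dividing (\ref{LowerRaw}) by $m$ and (\ref{UpperRaw}) by $n$ and
letting $m,\ell\to\infty$, we obtain $h_X=\bar Lh_Y$. The two bounds
then become (\ref{Lower}) and (\ref{Upper}). The former gives
$\beta_X\le\beta_Y$.

The right inequality in (\ref{Region}) is trivial if $q=1$ or
$\beta_X=1$. Otherwise fix $b\in(\beta_X,1)$ and put
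$\ell:=\lceil m^{(1-b)/(q-1)}\rceil$. Then
$\tau(\ell)=O(\ell^{1-q})=O(m^{b-1})$, so (\ref{Upper}) yields
\begin{align}
  \frac{R_Y(n)}{n}&=O(m^{b-1})=O(n^{-1/c}), &
  c&:=\frac{1}{1-b}+\frac{1}{q-1}.
\end{align}
Consecutive numbers $n=4m\ell$ have bounded ratios and $R_Y$ is
monotone, so this estimate holds for all $n$. Hence
$1/(1-\beta_Y)\le c$, and we let $b\to\beta_X$.

\subsection{Proof of Theorem \ref{theoSharp}}

We use a text made of repeated random blocks. Copying constructions of
this kind were used in \cite{TraversCrutchfield14, Debowski14} to
produce long memory. Here we also vary the lengths of words.

Let $M_1<M_2<\ldots$ and $\ell_1,\ell_2,\ldots$ be positive integers
of size $2^{O(k^2)}$, and put $w_k:=k^{-2}2^{-k}$. A paragraph of type
$k$ consists of $M_k$ independent uniform words from
$\{\mathbf{0},\mathbf{1}\}^{\ell_k}$, a copy of these $M_k$ words, and
the empty word. Paragraphs are independent, and type $k$ has
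probability proportional to $w_k/(M_k\ell_k)$. Their mean length is
finite both in words and in letters. Let $P_X$ be the normalized
transport of this i.i.d.\ sequence to words. Then $P_X\in\EE_X^g$, and
by (\ref{Transport}), $P_Y=C_g(P_X)$ is the normalized transport of
the same sequence to letters. Moreover,
\begin{align}
  \label{Moment}
  \int L^qdP_X<\infty\iff\sum_kw_k\ell_k^{q-1}<\infty.
\end{align}

Let $Z$ be either of the two processes. A copied symbol follows its
original at the distance $D_k:=M_k$ for $Z=X$ and
$D_k:=M_k(\ell_k+1)$ for $Z=Y$. Let $\Theta_t$ be the type of the
paragraph that contains position $t$, together with the place of $t$
in it. This is a stationary Markov chain. It has $H(\Theta_1)<\infty$,
since type $k$ has probability $O(2^{-k})$ and offers $2^{O(k^2)}$
places. Complete paragraphs are delimited by empty words and their
lengths reveal their types. So $Z_1^n$, $\Theta_1$, and $\Theta_n$
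determine $\Theta_1^n$, and
\begin{align}
  H_Z(n)=nH(\Theta_2|\Theta_1)+H(Z_1^n|\Theta_1^n)+O(1).
\end{align}

The middle term is $\log 2$ times the expected number of independent
random bits present in $Z_1^n$. The originals contribute a linear
function of $n$. A copy at position $t$ in a paragraph of type $k$
contributes if and only if $t\le D_k$. The expected number of copied
bits of type $k$ per position is proportional to $w_k$. Hence, for a
constant $c_Z>0$,
\begin{align}
  \label{Exact}
  R_Z(n)=c_Z\sum_kw_k\min\{n,D_k\}+O(1),
\end{align}
where we have used that the sum is $o(n)$.

Suppose that $D_k$ is of order $2^{ak}$ with $a\ge 1$. From
$\min\{n,D_k\}\le n^{1-1/a}D_k^{1/a}$ we get $R_Z(n)=O(n^{1-1/a})$. At
$n=D_k$, the sum in (\ref{Exact}) is at least
$w_kD_k=n^{1-1/a-o(1)}$. So $1/(1-\beta_Z)=a$. If $D_k\ge 2^{k^2}$,
then the same lower bound gives $\beta_Z=1$.

Let $a_X$ and $a_Y$ be the required values of $1/(1-\beta_X)$ and
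$1/(1-\beta_Y)$. If $a_Y<\infty$, take $M_k:=\lceil 2^{a_Xk}\rceil$
and $\ell_k:=\lceil 2^{(a_Y-a_X)k}\rceil$. The series in
(\ref{Moment}) converges since $(a_Y-a_X)(q-1)\le 1$. If
$a_X<a_Y=\infty$, then $q=1$, and we take the same $M_k$ with
$\ell_k:=2^{k^2}$. If $a_X=\infty$, we take $M_k:=2^{k^2}$ and
$\ell_k:=1$. This completes the proof.

\section{Open problems}
\label{secProblems}

Theorem \ref{theoCriterion} reduces injectivity of the transport to
periodic texts. We do not know a comparable combinatorial description
of the infinite vocabularies for which the transport is onto, and
Theorem \ref{theoOnto} gives only examples. It would also be useful to
have a criterion for sets $\Omega_X$ that are not Markov shifts, since
these may contain no periodic texts at all.

Theorem \ref{theoEntropy} is proved for local codes. For unbounded
contexts, we expect the moments of the context length to enter
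inequality (\ref{Region}) alongside the moments of the word length,
but we have not determined the resulting region. Nor do we know
whether the logarithmic term in (\ref{Lower}) is necessary.

\end{document}
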